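# OPTIMAL SIZES OF PRESMOOTHERS FOR STATISTICAL INVERSE PROBLEMS WITH NORMAL ERRORS

Claude

*Autonomous unpublished manuscript*

Let a regression function $f$ be observed with standard normal errors at $n$ random points having a known distribution. A presmoother reduces the responses to a string of bits. A linear operator $T$ and a norm are named only afterwards, and $T(f)$ must be estimated from the string, the design points and shared randomness. For every convex, symmetric, uniformly bounded class, the number of bits needed to solve all such problems at nearly their optimal rates is shown to be a width of the class, up to logarithms and powers of the permitted loss. Least squares on a fixed sieve attains this number, so no nonlinear or randomized reduction is substantially more economical. For Sobolev ellipsoids with smoothness $p>d/2$ in dimension $d$, the whole trade-off is found up to constants. To do the work of $m\le cn$ observations, the order of $m^{d/(2p+d)}+m^{(2p+d)/(2p)}/n$ bits is necessary, and this suffices to simulate them approximately.

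## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a sample whose regression function $f$ lies in a class $\mathcal F$. A statistical inverse problem asks for $T(f)$, where $T$ is linear. Koo (1993) obtained the optimal rate $n^{-(p-q)/(2p+d)}$ for diagonal operators of order $q$ on an ellipsoid of smoothness $p$. He reached it by the *method of presmoothing*: first estimate $f$, then estimate $T(f)$ from the result.

His first step is least squares on about $n^{d/(2p+d)}$ basis functions, and it does not involve $T$. One fit therefore serves all his operators, and the sample may be discarded. We ask what must be kept if the fit is to serve *every* operator and *every* norm, including the following.

**Example 1 (Differentiation and deconvolution).** Let $T(f)$ be a derivative of $f$, or the solution $g$ of $w*g=f$ for an arbitrary filter $w$. The error is measured in any weighted $L_r$ norm.

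**Example 2 (Functionals).** Let $T(f)$ be a point value, a local average or one Fourier coefficient of $f$.

**Example 3 (Scanning).** Let $T(f)$ be the list of the correlations of $f$ with given templates, and use the maximum norm.

To compare least squares with thresholding, random projections and all other reductions, we allow both steps of the method to be arbitrary.

**Smoothing step.** Without knowing $T$, compute a binary string from the sample.

**Inversion step.** Given $T$ and a norm, estimate $T(f)$ from the string. The responses are no longer available.

The *size* of a presmoother is its largest expected length. Its *price* is the largest factor by which it increases the minimax risk of a linear problem.

Our main result concerns normal errors and any convex, symmetric, uniformly bounded class. It implies that a presmoother of size $B$ and price $\kappa$ can be replaced by a least squares fit of size $O(\kappa^4(B+1)\log^2 n)$ and price $O(\kappa^2\log^{3/2}n)$. The necessary size is identified as a width of $\mathcal F$. The second result concerns Koo's ellipsoid with $p>d/2$. It determines, up to constants, how many observations a string of any given size can replace.

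Zhu and Lafferty (2018) found the number of bits needed to estimate $f$ itself on Sobolev ellipsoids. There the problem is known when the string is written. The same holds in distributed estimation; see Zhang, Duchi, Jordan and Wainwright (2013), Shamir (2014) and Barnes, Han and Özgür (2020), from which we borrow the use of information inequalities. Hayashi and Tan (2018) found the size of approximately sufficient statistics in parametric families, and Reiß (2008) used finite-dimensional approximation to prove asymptotic equivalence in regression. Andoni, Malkin and Nosatzki (2019) showed that extra observations can save bits in two-party testing. Bickel and Ritov (2003) and Cai, Low and Zhao (2007) studied estimators that serve several purposes by substitution, whereas our inversion step is unrestricted.

Minimax risks over general convex classes were described by Donoho and Liu (1991) for functionals and by Neykov (2023) for $f$ itself. Juditsky and Nemirovski (2020) treated operators for structured classes and norms. Like Birgé (1983) and Koo (1993), we compare estimators with the minimax risk through Fano's lemma. Our inversion step uses a posterior mean averaged over time, a continuous version of the estimator of Yang and Barron (1999).

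Section 2 states the results and Section 3 proves them. The lemmas are proved in the Appendix.

## 2. Main results

Let $n\ge2$, and let $\mathbf X=(X_1,\dots,X_n)$ be a sample from a known atomless distribution $\mu$ on $\mathbb R^d$. The responses are $Y_i=f(X_i)+\varepsilon_i$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mu)$, and $|\cdot|$ for the Euclidean norm of a vector or the operator norm of a matrix.

A *problem* is a linear map $T$, not necessarily continuous, from the span of $\mathcal F\subset L_2(\mu)$ to a separable normed space $G$. Its minimax risk from $n$ observations is
$$R_n(T)=\inf_{\hat T}\sup_{f\in\mathcal F}E_f\|\hat T-T(f)\|_G .$$

A *presmoother* is a finite binary string $K$, computed from the sample and an independent random element $\omega$. Its *size* is $\sup_{f\in\mathcal F}E_f\,\ell(K)$, where $\ell$ denotes length. An *inversion* is a possibly randomized estimator based on $(K,\mathbf X,\omega)$. Both steps may depend on $\mathcal F$, $\mu$ and $n$. The design carries no information about $f$ and is not charged for.

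Let $R_K(T)$ be the minimax risk among inversions. The presmoother has *price at most* $\kappa\ge1$ if
$$R_K(T)\le\kappa R_n(T)\tag{2.1}$$
for every problem $T$.

A *sieve* is a space $V=V_0\oplus L_2(A)$, where $A$ is a measurable set and $V_0$ is a finite-dimensional space of functions vanishing on $A$. Least squares on $V$ interpolates the data in $A$, so we define its degrees of freedom by
$$\operatorname{df}(V)=\dim V_0+n\mu(A).$$
Let $P_V$ be the orthogonal projection on $V$. For $a\ge1$, call $V$ *$a$-stable* if
$$\|f\|\le a\big(\|P_Vf\|+n^{-1/2}\big)\qquad\text{for all }f\in\mathcal F .\tag{2.2}$$
The width that governs presmoothing is
$$J_n(a)=\inf\{\operatorname{df}(V):V\text{ is }a\text{-stable}\}.$$
It is nonincreasing in $a$. Taking $A=\mathbb R^d$ shows that it is at most $n$.

**Condition 1.** The $\varepsilon_i$ are standard normal, independent of each other and of $\mathbf X$.

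**Condition 2.** The class $\mathcal F$ is convex and symmetric about zero, and $|f|\le1$ for $f\in\mathcal F$.

**Theorem 1.** *Under Conditions 1 and 2, the following hold with an absolute constant $C$.*

*(a) If a presmoother of size $B$ satisfies (2.1), even just for the functionals $T(f)=\langle u,f\rangle$ with $u\in L_2(\mu)$, then*
$$J_n(C\kappa^2)\le C\kappa^4(B+1)\log n .$$

*(b) Let $V$ be $a$-stable with $\operatorname{df}(V)\le n$. There is a sieve $V'\supset V$ with $\operatorname{df}(V')\le2\operatorname{df}(V)$ on which the rounded least squares fit is a presmoother of size at most $C\operatorname{df}(V)\log n$ and price at most $Ca(\log n)^{3/2}$.*

For $B_n\ge1$, it follows that price $n^{o(1)}$ is attainable with size $B_nn^{o(1)}$ if and only if $J_n(a_n)\le B_nn^{o(1)}$ for some $a_n=n^{o(1)}$. In that case least squares attains it. The same holds with powers of $\log n$ in place of $n^{o(1)}$.

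Koo (1993) raised the question of choosing the dimension of the fit from the data. The proof of (a) uses the expected length only at functions with $\|f\|\le C\kappa^2n^{-1/2}$. A presmoother meant for all problems must therefore be long even for some nearly vanishing signals.

**Corollary.** *Assume Condition 1, and let $\mu$ have a density bounded away from zero and infinity on the $d$-dimensional torus. Let $\mathcal F$ be a centered ball in the Besov space $B^p_{r,s}$, where $1\le r,s\le\infty$ and $p>d/r$, with radius small enough that $|f|\le1$. Put*
$$p'=p-d\,(1/r-1/2)_+,\qquad b_n=\min\{n,\;n^{d/(2p')}\}.$$
*Least squares gives size $O(b_n\log n)$ and price $O(\log^{3/2}n)$. Every presmoother of size $B$ and price at most $\kappa$ satisfies $B+1\ge c\,\kappa^{-8-2d/p'}\,b_n/\log n$, where $c>0$ depends only on $\mathcal F$ and $\mu$.*

Thus essentially no reduction is possible when $p'\le d/2$. When $r<2$ and $p'>d/2$, the necessary size exceeds, by a power of $n$, the $n^{d/(2p)}$ bits that describe a noiseless $f$ to accuracy $n^{-1/2}$.

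For shorter strings we turn to Koo's class, with its basis arranged in a sequence.

**Condition 3.** The class is $\mathcal F=\{\sum\beta_j\psi_j:\sum\gamma_j\beta_j^2\le1\}$, where $\gamma_j\asymp j^{2p/d}$ and $p>d/2$. The $\psi_j$ are real and uniformly bounded, and $\|\sum\beta_j\psi_j\|^2\asymp\sum\beta_j^2$.

Say that $K$ *reproduces $m$ observations within $\eta$* if some randomized function of $(K,\omega)$ is, for every $f\in\mathcal F$, within total variation distance $\eta$ of a sample of size $m$. Such a string serves every decision problem, linear or not. If $\eta=1/8$, Markov's inequality gives, for every problem with $R_m(T)>0$, an inversion satisfying
$$\sup_{f\in\mathcal F}P_f\big(\|\hat T-T(f)\|_G>\kappa R_m(T)\big)\le1/4\tag{2.3}$$
with $\kappa=9$. Put
$$B_{n,m}=m^{d/(2p+d)}+m^{(2p+d)/(2p)}/n .$$

**Theorem 2.** *Under Conditions 1 and 3, the following hold with constants not depending on $m$ or $n$.*

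*(a) For each $\kappa\ge1$ there is a $c>0$ with this property. If $1\le m\le n$ and a presmoother of size $B$ admits inversions satisfying (2.3) for the identity into $L_2(\mu)$ and for all nonzero bounded functionals, then $B+1\ge cB_{n,m}$.*

*(b) For each $\eta>0$ there is a $C$ such that, for $1\le m\le n/C$, some presmoother of size at most $CB_{n,m}$ reproduces $m$ observations within $\eta$.*

Hence $B$ bits computed from $n$ observations can replace the order of
$$\min\big\{n,\;B^{(2p+d)/d},\;(nB)^{2p/(2p+d)}\big\}$$
observations, and no more.

Below the size $n^{d/(2p)}$, Koo's fit is not the best use of the space. Let the $\psi_j$ be orthonormal in $L_2(\mu)$, and fit the first $J$ of them, where $J\to\infty$ and $J\log n=o(n)$. We show at the end of Section 3 that (2.3) then forces $m=O(J^{2p/d})$. For $p=2$ and $d=1$, Koo's $n^{1/5}$ coefficients replace at most the order of $n^{4/5}$ observations, while the best $n^{1/5}$ bits replace the order of $n^{24/25}$.

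We do not determine this trade-off for general classes. Nor do we claim that the powers of $\kappa$ and $\log n$ in Theorem 1 are the best possible.

## 3. Proofs

The constants $c$ and $C$ may change from line to line. Write $D$, $I$, $H$ and TV for Kullback–Leibler divergence, mutual information, entropy and total variation distance. The weights $2^{-2\ell(x)-1}$ sum to one over all strings $x$. Hence a presmoother of size $B$ satisfies
$$H(K)\le2B+1\tag{3.1}$$
under every $f\in\mathcal F$ and every prior on $\mathcal F$.

Two known inequalities are needed. First, let $z_1,\dots,z_n$ be independent copies of a vector $z$ with $|z|^2\le b$, and put $\lambda=n|Ezz^t|$. Then
$$E\Big|\sum_i(z_iz_i^t-Ezz^t)\Big|\le C\big\{(\lambda b\log2n)^{1/2}+b\log2n\big\},
\qquad E\Big|\sum_i z_iz_i^t\Big|\le C(\lambda+b\log2n).\tag{3.2}$$
This follows by symmetrization from the lemma of Rudelson (1999), applied in the span of the $z_i$.

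Second, if $\varepsilon$ is standard normal in $\mathbb R^n$ and $K$ is discrete, then for any vectors $v_l$,
$$\sum_l|v_l|^2\,I(v_l^t\varepsilon;K)\le\Big|\sum_lv_lv_l^t\Big|\,H(K).\tag{3.3}$$
Indeed, the entropy form of the geometric Brascamp–Lieb inequality [Carlen and Cordero-Erausquin (2009)] gives
$$\sum_l c_l\,D\big(e_l^tZ\,\|\,N(0,1)\big)\le D\big(Z\,\|\,N(0,I)\big)$$
for unit vectors $e_l$ and weights $c_l\ge0$ with $\sum c_le_le_l^t=I$. Adding vectors extends this to $\sum c_le_le_l^t\le I$. Apply it to the law of $\varepsilon$ given $K$ and average.

### Lower bound in Theorem 1

A large width supplies many directions that are nearly orthogonal and nowhere concentrated.

**Lemma 3.1.** *If $J_n(a)>2k$, there are functions $u_l,w_l$, $1\le l\le k$, such that*
$$\|u_l\|=1,\qquad an^{-1/2}u_l\in\mathcal F,\qquad\|u_l-w_l\|\le3/a,\qquad\sum_lw_l^2\le5n,$$
*and $\|\sum_l x_lw_l\|\le2|x|$ for $x\in\mathbb R^k$.*

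Let $Q_f$ be the law of $(K,\mathbf X,\omega)$ under $f$. At any fixed function, a short string is insensitive to most of these directions.

**Lemma 3.2.** *For a presmoother of size $B$, any $g\in\mathcal F$ and either sign,*
$$\frac1k\sum_{l=1}^k\operatorname{TV}\big(Q_{g\pm n^{-1/2}u_l},Q_g\big)\le\frac2a+\frac{37}{a^2}+C\Big\{\frac{(B+1)\log n}{k}\Big\}^{1/2}.$$

**Proof.** Both lemmas are proved in the Appendix.

One long step in a direction $u_l$ could be detected and recorded cheaply, so we take many short steps. Put $L=\lceil100\kappa^2\rceil$ and $a=100L$, and let $k\ge1$ satisfy $2k<J_n(a)$. With independent uniform signs $\sigma_j$ and indices $l_j$, set
$$f=n^{-1/2}\sum_{j=1}^L\sigma_ju_{l_j}.$$
All partial sums lie in $\mathcal F$, because $L\le a$. Each step is independent of the preceding sum. By Lemma 3.2 and the triangle inequality,
$$E\operatorname{TV}(Q_f,Q_0)\le\frac1{32}+CL\Big\{\frac{(B+1)\log n}{k}\Big\}^{1/2}.\tag{3.4}$$

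If $\|u\|=1$, the average of the $Y_iu(X_i)$ is unbiased for $\langle u,\cdot\rangle$, with variance at most $2/n$. By (2.1), the minimax risk among inversions for this functional is at most $\kappa(2/n)^{1/2}$. For each nonzero value of $f$, take $u=f/\|f\|$. The two-point bound for the hypotheses $0$ and $f$ gives
$$n^{1/2}\|f\|\,\{1-\operatorname{TV}(Q_f,Q_0)\}\le2^{3/2}\kappa .$$

Now $E(n\|f\|^2)=L$ and $E(n^2\|f\|^4)\le3L^2$. Hölder's inequality gives $E(n^{1/2}\|f\|)\ge(L/3)^{1/2}$. Taking expectations above and using the Cauchy–Schwarz inequality,
$$L^{1/2}\big[3^{-1/2}-\{E\operatorname{TV}(Q_f,Q_0)\}^{1/2}\big]\le2^{3/2}\kappa .$$
Thus $E\operatorname{TV}(Q_f,Q_0)\ge1/16$, and (3.4) yields $k\le C\kappa^4(B+1)\log n$. This holds for every positive integer $k<J_n(a)/2$, which proves (a). □

### Achievability in Theorem 1

Let $\varphi=(\varphi_1,\dots,\varphi_J)^t$ be an orthonormal basis of $V_0$. Put
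$$A'=A\cup\{|\varphi|^2>n\},\qquad\Phi=\varphi\,(1-1_{A'}),\qquad V'=\operatorname{span}(\Phi_1,\dots,\Phi_J)\oplus L_2(A').$$
Then $V'\supset V$, and $\operatorname{df}(V')\le2\operatorname{df}(V)$ by Markov's inequality. Given the design, the fitted values of least squares on $V'$ are equivalent to the responses $Y_i$ with $X_i\in A'$ together with
$$S=n^{-1/2}\sum_iY_i\Phi(X_i).$$

Round each of these numbers to the nearest multiple of $1/n$, and let $K$ list the results. An integer $z$ has a prefix code of length at most $C\log(2+|z|)$. Since $E|S_j|\le n^{1/2}+2$ and $E(|Y_i|\mid X_i)\le2$, the size is at most $C\operatorname{df}(V)\log n$.

We first construct, for each prior, an estimator whose error is hard to predict from a small amount of information.

**Lemma 3.3.** *Let $f$ have a finitely supported prior on $\mathcal F$. There is a randomized estimator $\bar f$, based on $(K,\mathbf X)$ and taking values in the convex hull of the support, such that $\Delta=f-\bar f$ satisfies*
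$$E\|E(\Delta\mid U)\|\le\Lambda\{n^{-1}\log(eM)\}^{1/2}\tag{3.5}$$
*for every random variable $U$ with at most $M$ values, where $\Lambda=Ca(\log n)^{1/2}$.*

Such an error is small for every problem.

**Lemma 3.4.** *Let $R_n(T)<\infty$.*

*(a) For $t\ge1$, the image under $T$ of $\mathcal F_t=\{f\in\mathcal F:n\|f\|^2\le t\}$ is covered by at most $4e^t$ closed balls of radius $4R_n(T)$.*

*(b) If a random element $\Delta$ of $2\mathcal F$ lies in a finite-dimensional space and satisfies (3.5) with $\Lambda\ge1$, then $E\|T(\Delta)\|_G\le C\Lambda R_n(T)\log n$.*

**Proof.** Both lemmas are proved in the Appendix.

Fix $T$ with $R_n(T)<\infty$. Since $\mathcal F_n=\mathcal F$, Lemma 3.4(a) gives a finite set $\mathcal Y\subset G$ that approximates every point of $T(\mathcal F)$ within $4R_n(T)$. Replace $T(\bar f)$ by a nearest point of $\mathcal Y$. Every finitely supported prior then has a $\mathcal Y$-valued randomized inversion with Bayes risk at most $Ca(\log n)^{3/2}R_n(T)$.

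The laws of $(K,\mathbf X)$ are dominated by the law under $f=0$. The $\mathcal Y$-valued randomized rules therefore form a convex weak\* compact set, on which each risk is affine and continuous. By the minimax theorem of Fan (1953), one rule satisfies the same bound for all $f\in\mathcal F$. This proves (b). □

### Proof of the Corollary

The class is bounded in $B^{p'}_{2,\infty}$. Trigonometric polynomials forming a space of dimension $O(n^{d/(2p')})$ therefore approximate it within $n^{-1/2}$. This space is $1$-stable, and so is $L_2(\mathbb R^d)$ with respect to $\mu$. Theorem 1(b) gives the first claim.

For the second, there are unit vectors $u_1,\dots,u_k$ with
$$ck^{-p'/d}u_l\in\mathcal F,\qquad\sum u_l^2\le Ck,\qquad\Big\|\sum x_lu_l\Big\|\le C|x|.$$
Take cosines of frequency $O(k^{1/d})$ if $r\ge2$, and disjoint bumps of width $\asymp k^{-1/d}$ if $r<2$.

Choose $k=\lfloor c'(n/a^2)^{d/(2p')}\rfloor$ with $c'$ so small that $2an^{-1/2}u_l\in\mathcal F$. If $V$ is $a$-stable, then $\|P_Vu_l\|\ge1/(2a)$. Hence
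$$\frac{k}{4a^2}\le\sum_l\|P_Vu_l\|^2\le C\{\dim V_0+k\mu(A)\},$$
and $J_n(a)\ge ca^{-2}\min(k,n)$. Apply Theorem 1(a) with $a=C\kappa^2$. If $k=0$, the claim is trivial. □

### Lower bound in Theorem 2

Under Condition 3 the class is uniformly bounded. For a unit vector $x$, the functional $\sum x_j\beta_j$ has the form $\langle u,f\rangle$ with $\|u\|\le C$. Its empirical estimator from $m$ observations has standard deviation at most $C_1m^{-1/2}$. Estimating the first $\lceil m^{d/(2p+d)}\rceil$ coefficients in this way shows that the identity has minimax risk at most $Cm^{-p/(2p+d)}$. We may assume that $m$ is large, since otherwise the claim is trivial.

The logarithms of the $\delta$-packing and $\delta$-covering numbers of the ellipsoid are of order $\delta^{-d/p}$ [Kolmogorov and Tikhomirov (1961)]. Take a packing with $\delta$ a large multiple of $\kappa m^{-p/(2p+d)}$. By (2.3), its members can be identified with probability at least $3/4$. Fano's lemma and (3.1) give $B+1\ge cm^{d/(2p+d)}$.

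The other term requires a standard strong data processing inequality.

**Lemma 3.5.** *Let $\sigma$ be uniform on $\{-1,1\}^k$, and let $Z$ be $N(s\sigma,I)$ given $\sigma$. If $K$ is discrete and independent of $\sigma$ given $Z$, then $I(\sigma;K)\le4s^2H(K)$.*

**Proof.** See the Appendix.

Put $k=\lfloor cm^{d/(2p)}\rfloor$ and $\tau=2\kappa C_1(km)^{-1/2}$. For small $c$, all the functions $f_\sigma=\tau\sum_{j\le k}\sigma_j\psi_j$ lie in $\mathcal F$. Write $\sigma=\zeta\sigma'$, where the sign $\zeta$ and the sign vector $\sigma'$ are independent and uniform.

Given $\sigma'$, the inversion for the functional $k^{-1/2}\sum\sigma'_j\beta_j$ has the sign of $\zeta$ with probability at least $3/4$. Hence
$$I(\zeta;K\mid\sigma',\mathbf X,\omega)\ge1/8.\tag{3.6}$$

Let $\Psi=(\psi_j(X_i))_{i\le n,\,j\le k}$. Since $k\log n\le Cn$, (3.2) gives $|\Psi|^2\le\lambda=Cn$ with probability at least $15/16$. For such a design, the responses can be generated from $Z\sim N(\tau\lambda^{1/2}\sigma,I)$ as $\lambda^{-1/2}\Psi Z$ plus independent $N(0,I-\Psi\Psi^t/\lambda)$ noise. Lemma 3.5 then applies with $s^2=\lambda\tau^2$.

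For each design and each $\omega$, $I(\zeta;K\mid\sigma')\le\min\{\log2,\,I(\sigma;K)\}$. So (3.1) and (3.6) give
$$1/8\le(\log2)/16+Cn\tau^2(2B+1).$$
Therefore $B+1\ge ckm/n$, which proves (a). □

### Achievability in Theorem 2

We fit many coefficients and store only a noisy version of them. Noise reduces the cost of storage by the following form of the Poisson representation of Li and El Gamal (2018).

**Lemma 3.6.** *Let $P_*$ be a distribution on $\mathbb R^J$. There is a random element $\omega$, determining a sequence $Z_1,Z_2,\dots$, with this property. For each $P$ equivalent to $P_*$, there is an index $N=N(P,\omega)$ such that $Z_N$ has law $P$ and $E\log N\le D(P\|P_*)+\log2$.*

**Proof.** See the Appendix.

Put $m_1=C_2m$ and $J=\lceil C_3m_1^{d/(2p)}\rceil$, with $C_2,C_3\ge1$ to be chosen. Let $\Psi=(\psi_j(X_i))_{i\le n,\,j\le J}$, and let $\beta^J$ be the vector of the first $J$ coefficients of $f$. For a suitable $c_0>0$, (3.2) shows that the event $\mathcal A=\{\Psi^t\Psi\ge c_0nI\}$ has probability tending to one as $n\to\infty$, uniformly in $m_1\le n$.

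Given a design in $\mathcal A$, the least squares coefficients are normal with some mean $\beta_{\mathbf X}$ and covariance $(\Psi^t\Psi)^{-1}$. Moreover,
$$E\big(|\beta_{\mathbf X}-\beta^J|^21_{\mathcal A}\big)\le c_0^{-1}\Big\|\sum_{j>J}\beta_j\psi_j\Big\|^2\le CJ^{-2p/d}.\tag{3.7}$$
Add normal noise to obtain a vector $\tilde\beta$ with conditional law $N(\beta_{\mathbf X},I/(c_0n))$. Off $\mathcal A$, set $\tilde\beta=0$.

Assume $m_1\le c_0n/2$, and put $v=1/m_1-1/(c_0n)\ge1/(2m_1)$. Take a $\delta$-net of the possible values of $\beta^J$, where $\delta=m^{-p/(2p+d)}$. Let $P_*$ be the uniform mixture of the laws $N(x,vI)$ over the points $x$ of the net. Apply Lemma 3.6 with $P=N(\tilde\beta,vI)$, and let $K$ be the binary expansion of $N$. Comparing $P$ with the nearest component of $P_*$ and using (3.7),
$$E_f\,\ell(K)\le C\big\{1+\delta^{-d/p}+m_1(\delta^2+J^{-2p/d}+J/n)\big\}.$$
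For fixed $C_2$ and $C_3$, this is $O(B_{n,m})$.

The vector $Z_N$ is recovered from $(K,\omega)$. Given a design in $\mathcal A$, its law is $N(\beta_{\mathbf X},I/m_1)$. Draw $m$ new design points, with design matrix $\Psi'$. If $|\Psi'|^2\le m_1$, take as responses $\Psi'Z_N$ plus independent $N(0,I-\Psi'\Psi'^t/m_1)$ noise. Otherwise take zeros.

If $Z_N$ were exactly $N(\beta^J,I/m_1)$, the responses in the first case would be $N(\Psi'\beta^J,I)$. By Pinsker's inequality, (3.2) and (3.7), the total variation distance from a true sample is therefore at most
$$P(\mathcal A^c)+C(m_1J^{-2p/d})^{1/2}+C(m+J\log2m)/m_1 .$$
Choose $C_3$ to make the second term at most $\eta/3$. Since $d<2p$, we can then choose $C_2$ to do the same for the third. Finally, take $n/m$ large enough for the first. This proves (b). □

It remains to verify the remark on Koo's fit. Let the $\psi_j$ be orthonormal, and let $f=\pm\gamma_{J+1}^{-1/2}\psi_{J+1}$. Write $y=(\psi_{J+1}(X_i))_i$. On $\mathcal A$, the projection of $y$ on the columns of $\Psi$ has squared norm at most $|\Psi^ty|^2/(c_0n)$, which has expectation $O(J)$. The two joint laws of the fit and the design are thus within $o(1)+O(J^{1/2-p/d})$ in total variation. So (2.3) for the functional $\beta_{J+1}$ requires $m=O(J^{2p/d})$.

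## APPENDIX

**Proof of Lemma 3.1.** We construct the $u_l$ together with functions $r_l$ of norm at most one. Given $r_1,\dots,r_{l-1}$, put
$$A_{l-1}=\Big\{\sum_{j<l}r_j^2>n\Big\},\qquad V=\operatorname{span}(r_1,\dots,r_{l-1})+L_2(A_{l-1}).$$
This is a sieve with $\operatorname{df}(V)\le2(l-1)$, so some $f\in\mathcal F$ violates (2.2). Put $u_l=f/\|f\|$. Then $\|P_Vu_l\|\le1/a$ and $an^{-1/2}u_l\in\mathcal F$. In particular, $|u_l|\le n^{1/2}/a$. Define
$$r_l=u_l-P_Vu_l,\qquad D_l=\{|r_l|>2n^{1/2}\},\qquad w_l=r_l(1-1_{D_l}).$$

On $D_l$ we have $|r_l|\le2|P_Vu_l|$, so $\|u_l-w_l\|\le3/a$.

The function $r_l$ vanishes on $A_{l-1}$, so $D_l\subset A_l\setminus A_{l-1}$. Thus both $(r_l)$ and $(r_l1_{D_l})$ are orthogonal systems with norms at most one. This gives $\|\sum x_lw_l\|\le2|x|$.

Outside $A_k$, $\sum w_j^2\le n$. On $A_l\setminus A_{l-1}$, the terms with $j<l$ sum to at most $n$, the $l$th is at most $4n$, and the later ones vanish. □

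**Proof of Lemma 3.2.** By Pinsker's inequality, replacing $u_l$ by $w_l$ changes the law of the data by at most $3/(2a)$ in total variation.

Put $v_l=n^{-1/2}(w_l(X_i))_i$ and $v_l'=n^{-1/2}(u_l(X_i))_i$. The variable $|v_l'|^2$ has mean one and variance at most $a^{-2}$, while $E|v_l-v_l'|^2\le9a^{-2}$. Hence
$$P(|v_l|>2)\le P(|v'_l|^2>2)+P(|v_l-v_l'|>1/2)\le37a^{-2}.$$

Condition on $(\mathbf X,\omega)$ and work under $g$. The likelihood ratio of $g\pm n^{-1/2}w_l$ is $\rho=\exp(\pm v_l^t\varepsilon-|v_l|^2/2)$. For a set $\mathcal S$ of strings, the two probabilities of $\{K\in\mathcal S\}$ differ by the mean of $h=(\rho-1)1_{\mathcal S}(K)$.

Let $\pi$ be the joint density of $(v_l^t\varepsilon,K)$, and let $\pi'$ be the product of its marginals. Then $\int h\pi'=0$ and $\int(\pi^{1/2}-\pi'^{1/2})^2\le I(v_l^t\varepsilon;K)$. By the Cauchy–Schwarz inequality,
$$\Big|\int h\pi\Big|^2\le2I(v_l^t\varepsilon;K)\int h^2(\pi+\pi')\le4\big(e^{|v_l|^2}-1\big)I(v_l^t\varepsilon;K).$$
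When $|v_l|\le2$, the right side is at most $64|v_l|^2I(v_l^t\varepsilon;K)$. By (3.3), such indices contribute at most
$$8\Big\{k^{-1}\Big|\sum_l v_lv_l^t\Big|\,H(K)\Big\}^{1/2}$$
to the average conditional distance, where the entropy is conditional on the given $(\mathbf X,\omega)$.

The norm $|\sum v_lv_l^t|$ equals $|\sum z_iz_i^t|$ for $z_i=n^{-1/2}(w_l(X_i))_l$. Lemma 3.1 allows $b=5$ and $\lambda\le4$ in (3.2), so its expectation is at most $C\log n$. Average over $(\mathbf X,\omega)$, using the Cauchy–Schwarz inequality and (3.1). □

**Proof of Lemma 3.3.** Let $\mathcal H$ be the span of the support of the prior. Let $\chi$ be a vector whose entries form an orthonormal basis of $\{h1_{A'}:h\in\mathcal H\}$. Put
$$\theta_1(h)=n^{1/2}\!\int\Phi h\,d\mu,\qquad\theta_2(h)=n^{1/2}\!\int\chi h\,d\mu .$$
For $h\in\mathcal H\cap2\mathcal F$, splitting $h$ on $A'$ and its complement in (2.2) gives
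$$\|h\|\le an^{-1/2}\{|\theta_1(h)|+|\theta_2(h)|+2\}.\tag{A.1}$$

Mark rounded values by $^\circ$. The vector $S^*=(S^\circ,\;n^{-1/2}\sum Y_i^\circ\chi(X_i))$ is a function of $(K,\mathbf X)$. Write it as $\theta(f)+\xi$, where $\theta=(\theta_1,\theta_2)$ and $\xi=(\xi_1,\xi_2)$.

Draw an independent standard Brownian motion $W$, and let $\mathcal G_t$ be the filtration of $Z_t=tS^*+W_t$. For an integrable $\zeta$, put $\bar\zeta=\int_0^1E(\zeta\mid\mathcal G_t)\,dt$. This defines $\bar f$.

By the innovation theorem [Liptser and Shiryaev (2001), Chapter 7], $W'_t=Z_t-\int_0^tE(S^*\mid\mathcal G_s)\,ds$ is a standard Brownian motion. At $t=1$ this gives
$$\theta(\Delta)=W'_1-W_1-\xi+\bar\xi.\tag{A.2}$$
Put $h_U=E(\Delta\mid U)$, an element of $\mathcal H\cap2\mathcal F$. We bound its two components in (A.1).

*First component.* Let $\Gamma(\zeta)$ be the supremum of $E\max_{j\le M}x_j^t\zeta$ over vectors with $|x_j|\le1$. This functional is even and subadditive. It satisfies $E|E(\zeta\mid U)|\le\Gamma(\zeta)$ and, by Jensen's inequality, $\Gamma(\bar\zeta)\le\Gamma(\zeta)$. For a standard normal vector, it is at most $(2\log M)^{1/2}$.

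Rounding changes $S$ by at most one in norm. For independent signs $\sigma_i$ we have $E(e^{\lambda\sigma_iY_i}\mid f,\mathbf X)\le e^{\lambda^2}$. Symmetrization and the subgaussian maximal inequality therefore give
$$\Gamma(\xi_1)\le1+4\Big\{\log M\cdot E\Big|n^{-1}\sum_i\Phi(X_i)\Phi(X_i)^t\Big|\Big\}^{1/2}.$$
Since $|\Phi|^2\le n$ and $\int\Phi\Phi^td\mu\le I$, the expectation is at most $C\log n$ by (3.2). Thus (A.2) gives
$$E|\theta_1(h_U)|\le C\{\log n\cdot\log(eM)\}^{1/2}.$$

*Second component.* Fix $h\in\mathcal H$ with $|h|\le2$, and put $y=\theta_2(h)$. Then $|y|^2=n\|h1_{A'}\|^2$, and
$$y^t\xi_2=\sum_iY_i^\circ(h1_{A'})(X_i)-n\langle h1_{A'},f\rangle .$$
Rounding changes this sum by at most $2$. Use $\log Ee^x-Ex\le E(x^2e^{|x|})/2$ for each summand, together with $E(Y_i^2e^{|Y_i|}\mid f,X_i)\le C$. For an absolute $C_0\ge1$, we obtain
$$E\exp(\lambda y^t\xi_2)\le\exp(1+C_0\lambda^2|y|^2),\qquad|\lambda|\le1/2 .$$

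The same bound holds for the second component $\zeta$ of each term in (A.2); for $\bar\xi$, use Jensen's inequality. Put $y_U=\theta_2(h_U)$. Bounding a maximum of $M$ exponentials by their sum gives
$$E\big(\lambda y_U^t\zeta-C_0\lambda^2|y_U|^2\big)\le\log(eM).$$
Add these four inequalities, note that $Ey_U^t\theta_2(\Delta)=E|y_U|^2$, and take $\lambda=1/(8C_0)$. It follows that $E|y_U|^2\le C\log(eM)$. Now (A.1) gives (3.5). □

**Proof of Lemma 3.4.** Write $R=R_n(T)$.

(a) Suppose that $M\ge2$ members of $\mathcal F_t$ have images more than $4R$ apart. By Markov's inequality, a nearly minimax estimator identifies each of them with error probability less than $1/2$. The divergence of each sample law from that under $f=0$ is at most $t/2$. Fano's lemma gives $\log M\le t+2\log2$. A maximal separated set supplies the centers.

(b) Put $N=\lceil\log_2n\rceil$, $t_j=2^{N-j}$ and $\Delta_0=\Delta$. Given $\Delta_j\in2\mathcal F$, let $s_j$ be the least of $2,4,8,\dots$ for which $\Delta_j/s_j\in\mathcal F_{t_j}$. Then $s_0=2$, each $s_j$ takes at most $N+1$ values, and
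$$s_j\le2+2(n/t_j)^{1/2}\|\Delta_j\|.$$

Let $U_j$ record $s_j$ and the first ball from (a) that contains $T(\Delta_j/s_j)$. Put $\Delta_{j+1}=E(\Delta_j\mid U_j)$, which lies in $2\mathcal F$. Each $U_j$ is a function of $\Delta_j$, so the $\sigma$-fields decrease and $\Delta_{j+1}=E(\Delta\mid U_j)$. Since balls are convex,
$$\|T(\Delta_j)-T(\Delta_{j+1})\|_G\le8Rs_j .$$

The variable $U_j$ has at most $4(N+1)e^{t_j}$ values. By (3.5),
$$Es_{j+1}\le2+2\Lambda\big\{2+t_{j+1}^{-1}\log(4e(N+1))\big\}^{1/2}.$$
Hence $\sum_{j\le N}Es_j\le C\Lambda N$.

Finally, for $f\in\mathcal F_1$, the segment from $-T(f)$ to $T(f)$ is covered by ten balls of radius $4R$. Thus $\|T(\Delta_N)\|_G\le40Rs_N$. Adding these bounds completes the proof. □

**Proof of Lemma 3.5.** Since $I(\sigma;K)\le H(K)$, we may assume $|s|\le1$. Put $U_j=(K,Z_1,\dots,Z_{j-1})$. By the chain rule and data processing,
$$I(\sigma;K)\le\sum_jI(\sigma_j;U_j)\le\sum_jE\{E(\sigma_j\mid U_j)\}^2 .$$
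Here $E(\sigma_j\mid U_j)=E\{\tanh(sZ_j)\mid U_j\}$. By symmetry,
$$E\exp\{\lambda\tan\!\mathrm{h}(sZ_j)\}\le E\cosh(\lambda sZ_j)\le e^{\lambda^2s^2}.$$
The variational formula for divergence then bounds the $j$th term by $4s^2I(Z_j;U_j)$. As the $Z_j$ are independent, $\sum_jI(Z_j;U_j)=I(Z;K)\le H(K)$. □

**Proof of Lemma 3.6.** Let $\omega=\{(t_i,Z_i)\}$ be a Poisson process with intensity $dt\times P_*$, ordered so that $0<t_1<t_2<\cdots$. Put $\rho=dP/dP_*$, and let $N$ minimize $t_i/\rho(Z_i)$. The points $(t_i/\rho(Z_i),Z_i)$ form a Poisson process with intensity $dt\times P$. So $Z_N$ has law $P$ and is independent of the minimum $\tau$, which is standard exponential.

Given $(\tau,Z_N)$, the count $N-1$ is Poisson with mean at most $t_N=\tau\rho(Z_N)$. Two applications of Jensen's inequality give
$$E\log N\le\int\log(1+\rho)\,dP\le D(P\|P_*)+\log\int(1+\rho^{-1})\,dP=D(P\|P_*)+\log2 .\qquad\square$$
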